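# On Model Complexity as an Eligibility Trace: Exact Asymptotics of Q-Learning and LSTD with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based Reinforcement Learning (RL) fits a network to one-step Bellman targets. When the number of parameters is comparable to the number of visited states, exact results have been limited to linear policy evaluation. We determine what fitted Q-iteration learns with $N$ fixed random features on a single trajectory of $m$ high-dimensional states, for every limiting ratio $N/m$ and every $l_2$-regularization. The result covers Q-learning, optimal stopping, and on- and off-policy evaluation. The learned function is asymptotically Gaussian, and its mean and variance follow a Bellman recursion with two explicit constants per action. One constant is a noise level. The other acts as an eligibility trace parameter, although the algorithm uses no traces. In particular, as the regularization vanishes, one-step Least-Squares Temporal Difference (LSTD) learning is centered at the multi-step TD solution with trace parameter $\min(N/m,1)$, and its double descent curve has a closed form. For Q-learning, the trace forces an overestimation whose lower bound is nondecreasing in the width.

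## 1 Introduction

In supervised learning, the random feature model gives the exact test error of a network as a function of its width (Louart et al., 2018; Mei & Montanari, 2022). Brellmann et al. (2024) brought this approach to RL. They derived deterministic equivalents for regularized LSTD, and found a double descent in the ratio $N/m$ of parameters to visited states, which they call the *model complexity*.

Two questions remain. Their formulas contain large matrices built from the data, and do not reveal which function of the environment is being learned. Their method also needs the closed form of LSTD, and they leave Q-learning open.

We answer both questions for states made of a low-dimensional signal and a high-dimensional nuisance. The mechanism is as follows. At a training point, ridge regression returns $(1-\ell)\tilde Q+\ell y$, where $y$ is the label, $\tilde Q$ the leave-one-out prediction and $\ell$ the leverage. Along a trajectory, the state from which one bootstraps is itself a training point. The one-step targets therefore satisfy

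$$y_t=R_t+\gamma\big[(1-\ell)\tilde Q_{t+1}+\ell\,y_{t+1}\big],\tag{1}$$

which is the recursion of the multi-step return with trace parameter $\ell$. The work lies in finding the law of $\tilde Q$, because the labels depend nonlinearly on the same features through all earlier iterations.

**Contributions.**

1. We find the limiting law of every iterate of fitted Q-iteration, for any Lipschitz backup, any model complexity and any regularization (Theorem 5.1). Features and data are reused at every iteration. No Gaussian equivalence, realizability or Bellman completeness is assumed.
2. We extend the result to the exact fixed point. This holds at all widths for LSTD and for Q-learning in optimal stopping, and at large width and state dimension for Q-learning with finitely many latent states (Theorem 5.2).
3. We identify the model complexity with the trace parameter of TD learning, and obtain the error of LSTD in closed form (Theorem 5.3).
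4. We show that the trace makes Q-learning overestimate, and that no fixed regularization protects its greedy policy on all problems (Theorem 5.4 and Proposition 6.1).

## 2 Related Work

**Double asymptotic regime.** The closest work is Brellmann et al. (2024), where the data are fixed and states may repeat. Here the data are random and observations never repeat, and none of their theorems is used. Thomas (2022) treats off-policy linear TD for a rank-one transition matrix. Bordelon et al. (2023) compute TD learning curves under a conjectured Gaussian equivalence. All three concern policy evaluation. Our two constants come from supervised ridge regression (Hastie et al., 2022; Mei & Montanari, 2022). What is new is their role in the Bellman recursion.

**Fitted Q-iteration.** Existing analyses of this algorithm (Ernst et al., 2005) give error bounds and rates (Munos & Szepesvári, 2008; Haußmann et al., 2026). Cai et al. (2019) and Xiao et al. (2022) study over-parameterized value learning. Thrun & Schwartz (1993) explain overestimation by postulating independent noise in the action values. We derive that noise, and find a further term. In option pricing, in-sample predictions are known to cause a look-ahead bias. Woo et al. (2018) relate it to leverage and bound it by the ratio of regressors to paths. We know of no earlier exact limit for Q-learning when that ratio stays positive.

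**Proof techniques.** We linearize the kernel as in El Karoui (2010). Lindeberg's method was applied to random features by Hu & Lu (2023), who exchange samples in a convex problem. Our samples are dependent and there is no objective function, so we exchange features. The conditioning argument is due to Bolthausen (2014) and Bayati & Montanari (2011). We use its form for Haar matrices (Rangan et al., 2019; Takeuchi, 2020). Orthogonal message passing (Ma & Ping, 2017) is designed so that its memory terms vanish. We observe that fitted Q-iteration has this property automatically, because a target looks only forward in time.

## 3 Preliminaries

**Notations.** The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. "With high probability" (w.h.p.) means with probability tending to one. Constants $C$ do not depend on $m$.

**Trajectories.** Let $(Z_t,A_t,R_t,\gamma_t)_{t\ge1}$ be stationary and ergodic. The latent state $Z_t$ lies in any measurable space, and the action $A_t$ in a finite set $\mathcal A$, with $p_a=\Pr(A_1=a)>0$. Rewards are bounded. The discount $\gamma_t$ lies in $[0,\gamma]$ with $\gamma<1$, and $\gamma_t=0$ marks the end of an episode. The main example is a Markov Decision Process (MDP) run under a fixed behavior policy.

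**Backups.** A *backup* is a measurable function $h(z,x)$, $x\in\mathbb R^{\mathcal A}$, such that $h(\cdot,0)$ is bounded and $|h(z,x)-h(z,x')|\le\max_a|x_a-x'_a|$. The standard cases are:

| Problem | Actions | $h(z,x)$ |
|---|---|---|
| On-policy evaluation | one | $x$ |
| Optimal stopping with payoff $g$ (Tsitsiklis & Van Roy, 1999) | one | $\max(g(z),x)$ |
| Off-policy evaluation of $\pi$ | any | $\sum_a\pi(a\mid z)x_a$ |
| Q-learning | any | $\max_a x_a$ |

**Eligibility Traces.** Take one action, $\gamma_t=\gamma$, and features $\varphi(z)$. For $\ell\in[0,1]$, the *TD($\ell$) solution* (Sutton, 1988; Tsitsiklis & Van Roy, 1997) is the function $V_\ell=\varphi^T\vartheta$ that satisfies

$$\mathbb E\Big[\varphi(Z_1)\sum_{j\ge0}(\gamma\ell)^j\delta_{1+j}\Big]=0,\qquad \delta_t=R_t+\gamma V_\ell(Z_{t+1})-V_\ell(Z_t).\tag{2}$$

Thus $V_0$ is the classical limit of LSTD. The Monte Carlo solution $V_1$ is the orthogonal projection of the value function $V$ on the span of $\varphi$.

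## 4 System Model

### 4.1 Fitted Q-Iteration with Random Features

**States.** The learner observes

$$s_t=\big(\epsilon\,\varphi(Z_t),\ \sqrt{1-\epsilon^2}\,\xi_t\big)\in\mathbb R^{r+d}.$$

The signal $\varphi(z)$ is a unit vector of fixed dimension $r$. The nuisances $\xi_t$ are uniform on the unit sphere of $\mathbb R^d$, independent of each other and of the trajectory. We call the signal *tabular* if there are finitely many latent states and $\varphi$ is their one-hot encoding.

**Random Features.** Let $\operatorname{RF}(s)=N^{-1/2}\sigma(Ws)$, where $\sigma$ is Lipschitz and $W\in\mathbb R^{N\times(r+d)}$ has independent $\mathcal N(0,1)$ entries. The matrix $W$ is drawn once. Let $\mu_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and $\mu_*^2=\sum_{j\ge2}\mu_j^2$.

**Algorithm.** The network has one output per action, $\hat Q^k(s,a)=\operatorname{RF}(s)^T\theta_a^k$. Fix $\lambda>0$, start from $\hat Q^0=0$, and iterate

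$$y_t^k=R_t+\gamma_t\,h\big(Z_{t+1},\hat Q^{k-1}(s_{t+1},\cdot)\big)\quad(t<m),\qquad y_m^k=R_m,\tag{3}$$

$$\theta_a^k=\arg\min_\theta\sum_{t\le m:\,A_t=a}\big(y_t^k-\operatorname{RF}(s_t)^T\theta\big)^2+\lambda\|\theta\|^2.\tag{4}$$

For $h=\max$, the fixed points are the equilibria of batch Q-learning with weight decay. For one action and $h(z,x)=x$, the fixed point is regularized LSTD (Bradtke & Barto, 1996) in its pathwise form (Lazaric et al., 2012).

### 4.2 Double Asymptotic Regime and Two Constants

**Assumption 1 (Double Asymptotic Regime).** As $m\to\infty$, we have $N/m\to c\in(0,\infty)$ and $d/m\to\psi\in(0,\infty)$. Moreover $m\epsilon^2\to\infty$ and $m\epsilon^2=m^{o(1)}$.

The last condition lets the signal stand out from the nuisance while the state matrix has norm $m^{o(1)}$. Brellmann et al. (2024) keep that norm bounded.

**Assumption 2 (Nondegeneracy).** We have $\mu_1\ne0$ and $\mu_*>0$, as for ReLU and tanh. Some vector $e$ satisfies $e^T\varphi\equiv1$. The matrix $\mathbb E[\varphi(Z_1)\varphi(Z_1)^T\mid A_1=a]$ is invertible for every $a$.

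Let $c_a=c/p_a$. Let $\nu_a=\mu_*^2+\mu_1^2\chi_a$, where $\chi_a$ has the Marchenko–Pastur law with mean $1$ and variance $p_a/\psi$. Define $\kappa_a>\lambda$ as the unique solution of

$$\mathbb E\,u_a=c_a\Big(1-\frac{\lambda}{\kappa_a}\Big),\qquad u_a=\frac{\nu_a}{\nu_a+\kappa_a}.\tag{5}$$

The *trace parameter* and the *noise level* are

$$\ell_a=\mathbb E\,u_a,\qquad v_a=\frac1{(1-\ell_a)^2}\left[\operatorname{Var}u_a+\frac{\big(\mathbb E\,u_a(1-u_a)\big)^2}{c_a-\mathbb E\,u_a^2}\right].\tag{6}$$

The following properties are proved in Appendix C.

**Lemma 4.1.** The parameter $\ell_a\in(0,1)$ increases with $c$ and decreases with $\lambda$, and $\ell_a^2+(1-\ell_a)^2v_a\le1$. If $c_a>1$, then $v_a\le(c_a-1)^{-1}+\mu_1^4/(\mu_*^4\psi)$. As $\lambda\to0$,

$$(\ell_a,v_a)\to\Big(c_a,\ \frac{c_a}{1-c_a}\Big)\ \text{ if }c_a<1,\qquad(\ell_a,v_a)\to\Big(1,\ \frac1{c_a-1}+v_a^\infty\Big)\ \text{ if }c_a>1.$$

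Here $v_a^\infty=\operatorname{Var}(\nu_a^{-1})/(\mathbb E\,\nu_a^{-1})^2$, which vanishes as $\psi\to0$ or $\psi\to\infty$.

## 5 Asymptotic Analysis of Fitted Q-Iteration

Assumptions 1 and 2 hold from now on.

### 5.1 An Equivalent Bellman Recursion

Let $G_t\sim\mathcal N(0,I_{\mathcal A})$ be independent of each other and of the trajectory. Consider sequences $Y=(Y_t)$ in which $Y_t$ is a fixed square-integrable function of the trajectory from time $t$ on and of $(G_s)_{s>t}$. They form a Hilbert space with norm $\|Y\|_2=(\mathbb EY_1^2)^{1/2}$.

For such a sequence, let $q_Y(z,a)=\varphi(z)^T\vartheta_a$ be the least-squares regression of $Y_1$ on $\varphi(Z_1)$ given $A_1=a$. Set

$$\tau_{Y,a}^2=v_a\,\mathbb E\big[(Y_1-q_Y(Z_1,a))^2\mid A_1=a\big].$$

Define the operator $\mathcal T=\mathcal T_{\ell,v}$ by

$$\begin{aligned}\tilde Q_t(a)&=q_Y(Z_t,a)+\tau_{Y,a}G_{t,a},\\ \bar Q_t(a)&=\tilde Q_t(a)+\mathbf 1_{\{A_t=a\}}\,\ell_a\big(Y_t-\tilde Q_t(a)\big),\\ (\mathcal TY)_t&=R_t+\gamma_t\,h(Z_{t+1},\bar Q_{t+1}).\end{aligned}\tag{7}$$

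Here $\tilde Q$ describes the network at a new state and $\bar Q$ at a visited state. Let $Y^0=0$ and $Y^k=\mathcal TY^{k-1}$. We write $q^k,\tau^k,\tilde Q^k$ for the objects built from $Y^k$.

A *test function* is a measurable $f(z,x)$, three times continuously differentiable in $x\in\mathbb R^{\mathcal A}$, such that $f(\cdot,0)$, $\nabla_xf(\cdot,0)$ and all second and third derivatives in $x$ are bounded. Squared errors are examples. We write $\mathbb E_s$ for the expectation over a fresh pair $(Z,s)$ distributed as $(Z_1,s_1)$, with the data and $W$ fixed.

**Theorem 5.1 (Asymptotic Bellman Recursion).** For every backup, all $c,\psi,\lambda>0$, every $k\ge1$ and every test function $f$,

$$\mathbb E_s\,f\big(Z,\hat Q^k(s,\cdot)\big)\ \longrightarrow\ \mathbb E\,f\big(Z_1,\tilde Q^k_1\big)\quad\text{in probability}.\tag{8}$$

The proof is in Appendix A.

**Remark 1.** Given the latent state, the learned action values are asymptotically independent Gaussians with means $q^k(z,a)$ and standard deviations $\tau_a^k$. Width, regularization, activation and state dimension enter only through $(\ell,v)$. The textbook projected value iteration is the case $\ell=v=0$.

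**Remark 2.** For off-policy evaluation $h$ is linear, so the Gaussians can be averaged out of (7). The means $q^k$ are then generated by the target

$$R_t+\gamma_t\Big[\sum_a\pi(a\mid Z_{t+1})\,q(Z_{t+1},a)+\ell_{A_{t+1}}\pi(A_{t+1}\mid Z_{t+1})\big(Y_{t+1}-q(Z_{t+1},A_{t+1})\big)\Big].$$

This is the Tree Backup return of Precup et al. (2000).

### 5.2 Asymptotic Fixed Point

Theorem 5.1 concerns a fixed number of iterations. The next result lets the algorithm run to convergence first (proof in Appendix B).

**Theorem 5.2 (Asymptotic Fixed Point).** Let $\lambda>0$ and let $h$ be any backup. Suppose that either

- **(a)** there is one action, and $c,\psi>0$ are arbitrary; or
- **(b)** the signal is tabular and $c,\psi\ge c_0$, where $c_0$ depends only on $\sigma$, $\gamma$ and the law of $(Z_1,A_1)$.

Then w.h.p. the iteration (3)–(4) converges geometrically to a unique fixed point $\hat Q$. The operator $\mathcal T$ has a unique fixed point $Y$, and (8) holds for $\hat Q$ and the variable $\tilde Q$ built from $Y$.

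Case (a) describes a control problem, optimal stopping, on both sides of the interpolation threshold.

### 5.3 Asymptotic Error of LSTD and Bias of Q-Learning

The next two results are proved in Appendix C.

**Theorem 5.3 (One-Step LSTD Learns the TD($\ell$) Solution).** Take one action, $h(z,x)=x$ and $\gamma_t=\gamma$. Then $q_Y=V_\ell$, and regularized LSTD satisfies, in probability,

$$\mathbb E_s\big(\hat Q(s)-V(Z)\big)^2\longrightarrow\mathbb E\big(V_\ell(Z_1)-V(Z_1)\big)^2+\frac{v\,\varsigma^2}{1-\gamma^2\big(\ell^2+(1-\ell)^2v\big)},\tag{9}$$

where $\varsigma^2=(1-\gamma^2\ell^2)\,\mathbb E\big(\sum_{j\ge0}(\gamma\ell)^j\delta_{1+j}\big)^2$. For a Markov reward process with $V$ in the span of $\varphi$, we have $V_\ell=V$ and $\varsigma^2=\mathbb E\,\delta_1^2$.

**Remark 3.** By Lemma 4.1, $\ell\to\min(c,1)$ as $\lambda\to0$. Widening the network therefore moves LSTD continuously from TD(0) to Monte Carlo, which it reaches at the interpolation threshold. Beyond the threshold, the first term of (9) is the smallest possible in the span of $\varphi$. This effect of width has no supervised counterpart, since all the $V_\ell$ coincide when $\gamma=0$.

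**Theorem 5.4 (Overestimation).** Consider a finite MDP under a stationary Markov behavior policy, with tabular signal and $h=\max$. Let $q^k_{\ell,v}$ be the means generated by $\mathcal T_{\ell,v}$. For all $k$, all $v\ge0$ and all $0\le\ell'\le\ell\le1$ (coordinatewise),

$$q^k_{\ell,v}\ \ge\ q^k_{\ell,0}\ \ge\ q^k_{\ell',0}\ \ge\ q^k_{0,0},$$

and $q^k_{0,0}$ is the $k$-th iterate of exact value iteration.

The gap $q^k_{\ell,v}-q^k_{\ell,0}$ is the effect of noise described by Thrun & Schwartz (1993). The gap $q^k_{\ell,0}-q^k_{0,0}$ is due to the trace, and by Lemma 4.1 it is nondecreasing in the width.

## 6 Examples

**Double Descent Behavior.** Take a Markov reward process with $V$ in the span of $\varphi$, and let $\lambda\to0$ in (9). By Lemma 4.1, the limiting error is

$$\frac{c}{1-c}\cdot\frac{\varsigma^2}{1-\gamma^2c}\quad(c<1),\qquad\Big(\frac1{c-1}+v^\infty\Big)\frac{\varsigma^2}{1-\gamma^2}\quad(c>1).\tag{10}$$

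This is the supervised curve multiplied by $1/(1-\gamma^2\min(c,1))$. The discount factor changes neither the position nor the order of the pole. This agrees with the experiments of Brellmann et al. (2024), in which the peak persists for all $\gamma$.

**Impact of the Trace on the Policy.** Any positive trace parameter can make Q-learning value a fair coin as a biased one. We prove the following in Appendix C.

**Proposition 6.1.** Fix $\sigma$, any $\lambda>0$ and $\eta\in(0,1/2)$. There is a finite two-action MDP, explored uniformly and with tabular signal, with the following properties.

- The total reward of an episode lies in $[0,1]$.
- At the initial state, the optimal values are $Q^*(z_0,0)=1-\eta$ and $Q^*(z_0,1)\le\eta$.
- For all sufficiently large $c$ and $\psi$, w.h.p. the greedy policy of $\hat Q$ chooses action $1$ on at least a fraction $1-\eta$ of the observations of $z_0$.

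## 7 Conclusion

Fitted Q-iteration with random features is asymptotically a multi-step method with Gaussian noise, whose trace parameter is set by the width and the regularization. For policy evaluation the trace removes the bias of bootstrapping. For control it creates a bias.

The analysis assumes frozen features, a weak signal and a nuisance that is independent over time. The limit $\lambda\to0$ is taken after $m\to\infty$. With several actions and outside case (b) of Theorem 5.2, we describe every iterate but make no claim that the iteration converges. Correlated nuisances and trained hidden layers remain open.

## A Proof of Theorem 5.1

We first replace the features by Gaussian ones, and then solve the Gaussian model. The standard facts (S1)–(S3) and Lemma D.1 are stated in Appendix D.

### A.1 Matrix Form

Append $m$ independent fresh pairs $(Z_t,s_t)$, $m<t\le2m$, with a dummy action $A_t=\circ$ and target $0$. For $b\in\mathcal A\cup\{\circ\}$, let $P_b$ project $\mathbb R^{2m}$ on the coordinates with $A_t=b$, and let $m_b$ be its rank. Let $X$, $S$ and $\Phi$ have rows $\operatorname{RF}(s_t)^T$, $s_t^T$ and $\varphi(Z_t)^T$. Note that $\Phi e=\mathbf 1$.

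For $a\in\mathcal A$, put

$$J_a=P_a(P_aXX^TP_a+\lambda I)^{-1}P_a,\qquad H_a=XX^TJ_a=X(X^TP_aX+\lambda I)^{-1}X^TP_a.$$

Let $Q^k$ be the array of values $\hat Q^k(s_t,a)$, with columns $Q_a^k$ and rows $Q^k(t)$. Writing $\mathcal B$ for the map (3), the algorithm is

$$y^k=\mathcal B(Q^{k-1}),\qquad Q_a^k=H_ay^k.$$

We study $F(X)=\frac1m\sum_{t>m}f(Z_t,Q^k(t))$. By the ergodic theorem, w.h.p. $\|\Phi\vartheta\|\le C\|P_a\Phi\vartheta\|$ for all $\vartheta$ and $a$. We work on this event.

**Lemma A.1.** If $X=\Phi M+\tilde X$ for some matrix $M$, then $\|H_a\|$ and $\|(I-H_a)X\|$ are at most $C(1+\|\tilde X\|)$. Also $\|J_a^{1/2}X\|\le1$.

*Proof.* We have $\|X\theta\|\le C\|P_aX\theta\|+C\|\tilde X\|\|\theta\|$. Hence $\|X(X^TP_aX+\lambda I)^{-1/2}\|\le C(1+\|\tilde X\|)$. This bounds $H_a$ and $(I-H_a)X=\lambda X(X^TP_aX+\lambda I)^{-1}$. The last claim follows from the definition of $J_a$. ∎

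Write $\xi_t=\Xi_t/\|\Xi_t\|$, where $\Xi\in\mathbb R^{2m\times d}$ is standard Gaussian. Given the states, the columns of $\sqrt N X$ are independent copies of $\sigma(Sw)$, $w\sim\mathcal N(0,I)$. Their mean is $\mu_0\mathbf 1$ and their covariance is $K_{tt'}=\sum_{j\ge1}\mu_j^2(s_t^Ts_{t'})^j$. Define

$$K^G=\mu_1^2\epsilon^2\Phi\Phi^T+\frac{\mu_2^2}{d}\mathbf 1\mathbf 1^T+\frac{\mu_1^2}{d}\Xi\Xi^T+\mu_*^2I.$$

We write $U\prec B$, or $U=O_\prec(B)$, if for all $\delta,D>0$ we have $\Pr(|U|>m^\delta B)\le m^{-D}$ for large $m$.

**Lemma A.2.** W.h.p., $\|K-K^G\|\le m^{-1/5}$.

*Proof.* Since $\|\Xi_t\|^2/d-1\prec m^{-1/2}$, the matrix $SS^T$ is within $O_\prec(m^{-1/2})$ of $\epsilon^2\Phi\Phi^T+\Xi\Xi^T/d$. This handles the term $j=1$.

The terms $j\ge2$ contribute $\mu_*^2$ on the diagonal. Off the diagonal, $s_t^Ts_{t'}=\xi_t^T\xi_{t'}+O(\epsilon^2)\prec m^{-1/2}$. There they contribute $\mu_2^2(\xi_t^T\xi_{t'})^2+O_\prec(m^{-3/2})$, and the errors have Frobenius norm $\prec m^{-1/2}$.

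It remains to bound $\Delta_{tt'}=((\xi_t^T\xi_{t'})^2-1/d)\mathbf 1_{\{t\ne t'\}}$. We have $\mathbb E\Delta_{12}^4=O(d^{-4})$ and

$$\mathbb E[\Delta_{12}\Delta_{23}\mid\xi_1,\xi_3]=\frac{2\Delta_{13}}{d(d+2)}.$$

So a four-cycle with distinct vertices has expectation $O(d^{-6})$, and $\mathbb E\operatorname{Tr}\Delta^4=O(m^4d^{-6}+m^3d^{-4})=O(1/m)$. Markov's inequality finishes the proof. ∎

### A.2 Replacing the Features by Gaussian Features

Let $\sqrt NX^G$ have independent $\mathcal N(\mu_0\mathbf 1,K^G)$ columns, given the latent variables and $\Xi$.

**Lemma A.3.** If $\Psi$ and its first two derivatives are bounded, then $\mathbb E\Psi(F(X))-\mathbb E\Psi(F(X^G))\to0$.

*Proof.* Condition on the trajectory, the fresh latent states and $\Xi$. W.h.p. Lemma A.2 applies and $\|S\|,\|K^G\|^{1/2}\le CL$, where $L=\epsilon\sqrt m=m^{o(1)}$.

We exchange the $N$ columns one at a time. In both models a column is $N^{-1/2}\phi$ with $\phi=\mu_0\mathbf 1+x$, where $x$ is a centered $CL$-Lipschitz function of a standard Gaussian vector. By (S2), outside an event of exponentially small probability, the centered part $\tilde X$ of every hybrid matrix has norm at most $CL$. Then $\|H_a\|\le CL$ by Lemma A.1.

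Convolve $h(z,\cdot)$ with a smooth compactly supported density of width $L^{-2k-1}$. This changes $Q^k$ by $O(\sqrt mL^{-k-1})$. Since $\|Q^k\|\le C\sqrt mL^k$, it changes $F$ by $O(1/L)\to0$. We may thus assume that the first three derivatives of $h(z,\cdot)$ are bounded by $m^{o(1)}$.

Remove one column, mark the resulting objects with a minus sign, and condition on the other columns, with $\|\tilde X^-\|\le CL$. Call a quantity *fixed* if it is determined by the conditioning. Fixed quantities are the same under both laws of $x$, and all estimates below are uniform. It suffices to show that the two conditional expectations of $\Psi(F)$ differ by at most $m^{-6/5+o(1)}$.

*Step 1: regular vectors.* Call $\alpha=\alpha_0+Tx$ *regular* if $\alpha_0$ and $T$ are fixed with norms at most $m^{o(1)}$. For regular $\alpha,\alpha'$, a fixed vector $\omega$ and a fixed matrix $M$, (S1) gives

$$\omega^T\alpha\prec\|\omega\|,\qquad\alpha^TM\alpha'=\operatorname{Tr}(T^TMT'K^G)+O_\prec\big(m^{3/10}\|M\|_F\big).\tag{11}$$

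The exponent $3/10$ comes from $\|K-K^G\|_F\le\sqrt{2m}\,m^{-1/5}$. The trace in (11) is $\prec\sqrt m\|M\|_F$.

The vectors $\alpha_a=(I-H_a^-)\phi$, $\beta_a=J_a^-\phi$ and $(J_a^-)^{1/2}\phi$ are regular. Indeed, $\mu_0\mathbf 1=(X^--\tilde X^-)\theta_0$ for $\theta_0=\frac{\sqrt N}{N-1}\mathbf 1$. This vector has bounded norm, so Lemma A.1 controls their means.

*Step 2: the rank-one update.* The Sherman–Morrison formula gives $H_a=H_a^-+\alpha_a\beta_a^T/D_a$, with $D_a=N+\phi^TJ_a^-\phi\ge N$. Hence

$$Q_a^i=H_a^-y^i+\rho_a^i\alpha_a,\qquad\rho_a^i=\beta_a^Ty^i/D_a.$$

We claim that $\rho_a^i\prec m^{-1/2}$. If this holds before step $i$, then $\|y^i-y^{i,-}\|\prec1$, because $\|\alpha_a\|\prec\sqrt m$. Also $\|\beta_a\|\prec\sqrt m$, and $\beta_a^Ty^{i,-}\prec\sqrt m$ by (11). The claim follows by induction.

*Step 3: Taylor expansion.* Take all derivatives at the fixed iterates. Starting from zero, define

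$$\dot y^i=D\mathcal B\,\dot Q^{i-1},\qquad\dot Q_a^i=H_a^-\dot y^i+\rho_a^i\alpha_a,$$

$$\ddot y^i=D\mathcal B\,\ddot Q^{i-1}+\tfrac12D^2\mathcal B[\dot Q^{i-1},\dot Q^{i-1}],\qquad\ddot Q_a^i=H_a^-\ddot y^i.$$

Each column of $\dot Q^i$ is a combination of regular vectors with coefficients $\rho$. By (11), its entries are $\prec m^{-1/2}$. Coordinate $t$ of $\mathcal B$ depends only on row $t+1$, so $\|\ddot y^i\|,\|\ddot Q^i\|\prec m^{-1/2}$.

When $\mathcal B$ is expanded at $Q^-+\dot Q+\ddot Q$, the remainder coming from row $t$ is

$$\prec\|\dot Q(t)\|^3+\|\dot Q(t)\|\|\ddot Q(t)\|+\|\ddot Q(t)\|^2.$$

These remainders form a vector of norm $\prec m^{-1}$. Since $\mathcal B$ is Lipschitz, induction gives

$$\|y^i-y^{i,-}-\dot y^i-\ddot y^i\|+\|Q^i-Q^{i,-}-\dot Q^i-\ddot Q^i\|\prec m^{-1}.\tag{12}$$

As a function of $Q^k$, the average $F$ has a gradient of norm $\prec m^{-1/2}$. Its Hessian is block diagonal, with Frobenius norm $O(m^{-1/2})$. Therefore

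$$F-F^-=DF\,\dot Q^k+DF\,\ddot Q^k+\tfrac12D^2F[\dot Q^k,\dot Q^k]+O_\prec(m^{-3/2}).$$

Unrolling the recursion writes $DF\,\ddot Q^k$ as a sum of terms $\omega^TD^2\mathcal B[\dot Q^i,\dot Q^i]$, with $\omega$ fixed and $\|\omega\|\prec m^{-1/2}$. Each is a block-diagonal quadratic form in $\dot Q^i$ with Frobenius norm $\prec m^{-1/2}$. Index the pairs $(i,a)$ by $I$. We obtain

$$F-F^-=\sum_I\rho_I\,\omega_I^T\alpha_I+\sum_{I,I'}\rho_I\rho_{I'}\,\alpha_I^TM_{II'}\alpha_{I'}+O_\prec(m^{-3/2}),\tag{13}$$

where $\omega_I$ and $M_{II'}$ are fixed and $\|\omega_I\|,\|M_{II'}\|_F\prec m^{-1/2}$.

*Step 4: reduction to a quadratic polynomial.* By (11), each $\alpha_I^TM_{II'}\alpha_{I'}$ equals a fixed number $\prec1$, up to $O_\prec(m^{-1/5})$. The same holds for $D_a/N$, whose fixed value is at least $1$. It also holds for the coefficient of each $\rho_I$ in $\beta_a^T\dot y^i/N$.

Put $\zeta_a^i=\beta_a^Ty^{i,-}/N$. By (12),

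$$(D_a/N)\,\rho_a^i=\zeta_a^i+\beta_a^T\dot y^i/N+O_\prec(m^{-1}).$$

This system is triangular in $i$. Hence $\rho=\Lambda\zeta+O_\prec(m^{-7/10})$ for a fixed matrix $\Lambda$ with $\|\Lambda\|\prec1$.

Substituting in (13) gives $F-F^-=\mathcal P(x)+O_\prec(m^{-6/5})$. Here $\mathcal P$ is a sum of boundedly many products of two fixed affine functions of $x$, each with coefficient vector of norm $\prec m^{-1/2}$. In particular $F-F^-\prec m^{-1}$, and

$$\Psi(F)=\Psi(F^-)+\Psi'(F^-)\mathcal P(x)+O_\prec(m^{-6/5}).$$

The error has a polynomially bounded second moment, so its expectation is at most $m^{-6/5+o(1)}$. The two expectations of $\mathcal P(x)$ differ by at most $m^{-1+o(1)}\|K-K^G\|\le m^{-6/5+o(1)}$. Summing over the $N$ columns proves the lemma. ∎

### A.3 The Gaussian Smoother

We no longer condition on $\Xi$. With independent standard Gaussian arrays $g,W_1,W_2,W_3$, realize $X^G=\Phi M+\tilde X$, where

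$$\sqrt NM=e\big(\mu_0\mathbf 1+\mu_2g/\sqrt d\big)^T+\mu_1\epsilon W_1,\qquad\sqrt N\tilde X=\mu_1\Xi W_2/\sqrt d+\mu_*W_3.$$

The matrix $\tilde X$ is independent of $M$ and of the trajectory. Given $W_2$, its rows are independent $\mathcal N(0,\Sigma)$ vectors. W.h.p. $\|\Sigma\|\le C/m$ and $\|\tilde X\|\le C$.

Let $\Pi$ be the orthogonal projection on the sum of the ranges of the $P_b\Phi$, and $\Pi^\perp=I-\Pi$. For the matrices $H_a$ built from $X^G$, set

$$E_a=\Pi^\perp(H_a-\ell_aP_a)\Pi^\perp.$$

Note that $\Pi$ commutes with every $P_b$, and that $E_a=E_aP_a$.

**Lemma A.4.** W.h.p. $\|H_a\|\le C$. In probability,

$$\frac{\|H_a\Phi-\Phi\|}{\sqrt m}\to0,\qquad\frac{\operatorname{Tr}E_a}{m}\to0,\qquad\frac{\|P_bE_a\|_F^2}{m_b}\to v_a\big(1-\ell_a\mathbf 1_{\{b=a\}}\big)^2.$$

*Proof.* The norm bound is Lemma A.1. Projecting the rows of $M$ orthogonally to $\mu_0\mathbf 1+\mu_2g/\sqrt d$ shows that $MM^T\succeq\mu_1^2\epsilon^2I/2$ w.h.p. So $\Phi=(X^G-\tilde X)M^+$, where the pseudo-inverse satisfies $\|M^+\|\le C/\epsilon=o(\sqrt m)$. Lemma A.1 then gives the first limit.

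Let $\tilde H_a,\tilde J_a$ be built from $\tilde X$. The difference between $E_a$ and $\tilde H_a-\ell_aP_a$ has bounded rank and norm, so we may use the latter matrix. Drop the index $a$ from the constants.

By (S3), $m_a^{-1}\operatorname{Tr}\tilde J_a\to\mathfrak g(\lambda):=(1-\ell)/\lambda$. By convexity in $\lambda$, also $m_a^{-1}\operatorname{Tr}\tilde J_a^2\to-\mathfrak g'$. Since $P_a\tilde H_a=P_a-\lambda\tilde J_a$, the trace limit follows, and

$$m_a^{-1}\|P_a\tilde H_a-\ell P_a\|_F^2\to\lambda^2(-\mathfrak g'-\mathfrak g^2)=(1-\ell)^2\big((1/\mathfrak g)'-1\big).$$

Now let $b\ne a$, and put $\Omega=(\tilde X^TP_a\tilde X+\lambda I)^{-1}$. Given $W_2$, the rows of block $b$ are independent of block $a$. Hence

$$m_b^{-1}\|P_b\tilde H_a\|_F^2=\operatorname{Tr}\Sigma(\Omega-\lambda\Omega^2)+o_P(1)=\frac{d}{d\lambda}\big(\lambda\operatorname{Tr}\Sigma\Omega\big)+o_P(1).$$

Let $\tilde x_t$ be a row of block $a$, and let $\Omega_{-t}$ omit it. The Schur complement formula gives $1/(\tilde J_a)_{tt}=\lambda+\lambda\tilde x_t^T\Omega_{-t}\tilde x_t$. By (S1) and the rank-one bound $|\operatorname{Tr}\Sigma(\Omega-\Omega_{-t})|\le\|\Sigma\|/\lambda$, this equals $\lambda+\lambda\operatorname{Tr}\Sigma\Omega+o_P(1)$, uniformly in $t$.

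Thus $\lambda\operatorname{Tr}\Sigma\Omega\to1/\mathfrak g-\lambda$. The left side is concave in $\lambda$, so its derivative tends to $(1/\mathfrak g)'-1$.

Finally, $\lambda=\kappa(1-\ell/c_a)$ and $\kappa\,d\ell/d\kappa=-\mathbb E\,u(1-u)$. Hence $d\lambda/d\kappa=1-\mathbb Eu^2/c_a$, and

$$(1/\mathfrak g)'-1=\frac{\ell}{1-\ell}-\frac{(c_a-\ell)\,\mathbb E\,u(1-u)}{(1-\ell)^2(c_a-\mathbb Eu^2)}=v.\qquad∎$$

### A.4 Solving the Gaussian Model

**Lemma A.5.** $F(X^G)\to\mathbb Ef(Z_1,\tilde Q_1^k)$ in probability.

*Proof.* Let the $O_b$ be independent Haar orthogonal maps of the ranges of $P_b\Pi^\perp$, and let $O=\Pi+\bigoplus_bO_b$. Then $O\Phi=\Phi$ and $O$ commutes with every $P_b$. Given the trajectory and the fresh latent states, $OX^G$ has the law of $X^G$. We may therefore replace $H_a$ by $OH_aO^T$.

Write $\simeq$ for equality up to a vector of norm $o_P(\sqrt m)$. Define $\hat\vartheta_a^k$ by $P_a\Pi y^k=P_a\Phi\hat\vartheta_a^k$, and put $w^k=O^T\Pi^\perp y^k$. Whenever $\hat\vartheta^k_a=O_P(1)$, Lemma A.4 gives

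$$Q_a^k\simeq\Phi\hat\vartheta_a^k+\ell_aP_a\Pi^\perp y^k+OE_aw^k+\Pi H_aw^k.\tag{14}$$

We apply Lemma D.1, with $\mathcal F_0$ generated by the trajectory, the fresh latent states and $X^G$. We prove the following for $j\le k$, by induction on $k$.

1. $y^j\simeq\mathsf Y^j$. Here $\mathsf Y^j$ is produced by (7) with the deterministic $q^i$ and $\tau^i$, using a vector $G_t^i$ in place of $G_t$ in $\tilde Q^i_t$. We set $\mathsf Y_m^j=R_m$, and $\mathsf Y_t^j=0$ for $t>m$.
2. $w^j\simeq\mathsf w^j$. Given $\mathcal F_0$, the vectors $(\mathsf w_t^j)_j$ are centered Gaussian and independent over $t$, with a deterministic covariance on each block. On block $a$, $\mathsf w_t^j$ has variance $\mathbb E[(Y_1^j-q^j(Z_1,a))^2\mid A_1=a]$.
3. $OE_aw^j\simeq\big((1-\ell_a\mathbf 1_{\{A_t=a\}})\tau_a^jG_{t,a}^j\big)_t$. Given $\mathcal F_0$, the arrays $(G^j_{t,a})_{j,a}$ are centered Gaussian and independent over $t$, with a deterministic covariance on each block. Each $G_t^j$ is $\mathcal N(0,I_{\mathcal A})$.

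Statement 1 is exact for $k=1$. Suppose that statement 1 holds up to $k$, and statements 2 and 3 up to $k-1$.

*Proof of 2.* The variable $\mathsf Y_t^k$ involves the Gaussians only through $G_{t+1}^{k-1},G_{t+2}^{k-2},\dots$. These sit at distinct times, all later than $t$. This has two consequences:

- For $t\le m-k$, the joint law of $\mathsf Y_t^k$ and the trajectory is that of $Y_t^k$ and the trajectory.
- Given the trajectory, $\mathsf Y_t^k$ is independent of $(G_t^j)_j$.

The Gaussian arrays are functions of $A_t$ and of an i.i.d. sequence independent of the trajectory. Adjoining such a sequence preserves ergodicity. The last $k$ training coordinates are $O_P(1)$ and can be ignored.

The ergodic theorem now gives $\hat\vartheta_a^k\to\vartheta_a^k$. It follows that $\Pi^\perp\mathsf Y^k\simeq(\mathsf Y_t^k-q^k(Z_t,A_t))_t$ on the training blocks, and that these vectors have deterministic limiting Gram matrices on each block. By the second consequence,

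$$\frac1m\sum_{t:\,A_t=b}\big(\mathsf Y_t^k-q^k(Z_t,b)\big)G_{t,a}^j\to0\qquad(j<k,\ b\in\mathcal A).$$

So the query $P_b\Pi^\perp\mathsf Y^k$ to $O_b^T$ is asymptotically orthogonal to all earlier answers of $O_b$. Lemma D.1 gives statement 2, since $O$ preserves $\simeq$.

*Proof of 3.* The $\mathsf w^j$ are independent of $X^G$ given the latent variables, and independent across blocks. Concentration of Gaussian quadratic forms and Lemma A.4 give, for $j\le k$,

$$\frac1{m_b}(\mathsf w^j)^TP_bE_a\mathsf w^k\to0,$$

$$\frac1{m_b}(E_{a'}\mathsf w^j)^TP_bE_a\mathsf w^k\to\mathbf 1_{\{a=a'\}}\,v_a\big(1-\ell_a\mathbf 1_{\{b=a\}}\big)^2\operatorname{Cov}_a(\mathsf w^j,\mathsf w^k),$$

where $\operatorname{Cov}_a$ is the coordinate covariance on block $a$. Lemma D.1 therefore applies to the queries $P_bE_a\mathsf w^k$ to $O_b$, and gives statement 3. If $\tau_a^k=0$, we take $G^k_{t,a}$ to be a new independent Gaussian.

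*Proof of 1 for $k+1$.* The matrix $\Pi H_a$ has bounded rank and norm, so $\Pi H_a\mathsf w^k\simeq0$. Equation (14) becomes

$$Q_a^k\simeq\Big(q^k(Z_t,a)+\tau_a^kG^k_{t,a}+\mathbf 1_{\{A_t=a\}}\ell_a\big(\mathsf Y_t^k-q^k(Z_t,a)-\tau_a^kG^k_{t,a}\big)\Big)_t.$$

This is $\bar Q$ in (7). Since $\mathcal B$ is Lipschitz, $y^{k+1}\simeq\mathsf Y^{k+1}$, which closes the induction.

On the fresh states the indicator vanishes. The law of large numbers then gives the limit of $F$. ∎

### A.5 End of the Proof

Let $f^*$ be the right side of (8). Lemmas A.3 and A.5, with $\Psi(x)=1-e^{-(x-f^*)^2}$, show that $F(X)\to f^*$ in probability for every test function.

It remains to replace the average over fresh states by $\mathbb E_s$. W.h.p., $\|\theta_a^k\|\le\|y^k\|/\sqrt\lambda\le m^{1/2+o(1)}$ and $\|W\|\le C\sqrt m$. So $\hat Q^k(\cdot,a)$ is $m^{1/2+o(1)}$-Lipschitz.

By concentration on the sphere and $\epsilon=m^{-1/2+o(1)}$, its centered fourth moment under $\mathbb E_s$ is at most $m^{o(1)}$. Its mean is then within $o_P(1)$ of its average over the fresh states, which converges. Hence $f(Z,\hat Q^k(s,\cdot))$ has conditional variance at most $m^{o(1)}$ w.h.p. Chebyshev's inequality gives $F(X)-\mathbb E_sf\to0$ in probability. ∎

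## B Proof of Theorem 5.2

On $\mathbb R^m$, write $\|y\|_2=\|y\|/\sqrt m$. Let $\hat{\mathcal T}$ be the map $y^k\mapsto y^{k+1}$.

**Reduction to a contraction.** We first show that $\|H_a\|\le C$ w.h.p. for the true features. Split a row of $W$ as $(w',w'')\in\mathbb R^r\times\mathbb R^d$. Given $w'$, coordinate $t$ of the corresponding column has mean $\bar\sigma(\epsilon\varphi(Z_t)^Tw')$, where

$$\bar\sigma(x)=\mathbb E\,\sigma\big(x+\sqrt{1-\epsilon^2}\,g\big),\qquad g\sim\mathcal N(0,1).$$

The function $\bar\sigma$ has a bounded second derivative. Its affine part contributes a matrix $\Phi M$ to $X$, and its remainder a matrix of Frobenius norm $O_P(\epsilon^2\sqrt m)=o_P(1)$. The conditionally centered columns are $C$-Lipschitz in $w''$, so by (S2) they contribute a matrix of bounded norm. Lemma A.1 gives the claim.

Suppose that $\mathcal T$, and w.h.p. $\hat{\mathcal T}$, are contractions in norms equivalent to $\|\cdot\|_2$, with constants independent of $m$. Then both have unique fixed points. For some $\bar\gamma<1$, we have $\|Y-Y^k\|_2\le C\bar\gamma^k$ and w.h.p. $\|Q-Q^k\|\le C\bar\gamma^k\sqrt m$ for all $k$.

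Letting $m\to\infty$ and then $k\to\infty$ gives the limit of the average of $f$ over the fresh states. The argument of Section A.5 applies unchanged to $\hat Q$. It remains to prove the contraction.

**Case (a).** The training block of $H$ has norm at most one, so $\hat{\mathcal T}$ is a $\gamma$-contraction.

For $\mathcal T$, split $Y-Y'=D_\parallel+D_\perp$ into its regression on $\varphi$ and the residual. Then

$$\bar Q_1-\bar Q_1'=D_\parallel+\ell D_\perp+(1-\ell)(\tau-\tau')G_1,\qquad|\tau-\tau'|\le\sqrt v\,\|D_\perp\|_2.$$

The three terms are orthogonal, and $\ell^2+(1-\ell)^2v\le1$. So $\mathcal T$ is a $\gamma$-contraction.

**Case (b).** The main part of each map contracts in the sup norm, while the perturbation is small in mean square. The next lemma combines the two.

**Lemma B.1.** Let $T$ act on $L^2$ of a probability space, and let $B\ge1$. Suppose that whenever $Y-Y'=D_1+D_2$ with $D_1$ bounded, we have pointwise

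$$|TY-TY'|\le\gamma\|D_1\|_\infty+B\|D_2\|_2+\Delta,\qquad\text{with }\ \|\Delta\|_2\le\gamma\|D_2\|_2+\eta\|Y-Y'\|_2.$$

If $\eta\le(1-\gamma)^2/(9B)$, then $T$ contracts with factor $(2+\gamma)/3$ in a norm satisfying $\|\cdot\|_2\le\|\cdot\|_\star\le B'\|\cdot\|_2$, where $B'=3B/(1-\gamma)$.

*Proof.* Let $\|D\|_\star=\inf\{\|D_1\|_\infty+B'\|D_2\|_2:D=D_1+D_2\}$. Then

$$\|TY-TY'\|_\star\le\gamma\|D_1\|_\infty+(B+B'\gamma)\|D_2\|_2+B'\eta\|Y-Y'\|_\star.$$

Take the infimum over decompositions, and use $B/B'=(1-\gamma)/3\ge B'\eta$. ∎

Let $p=\min_{z,a}\Pr(Z_1=z,A_1=a)$ and $B=2/\sqrt p$. For a tabular signal, $q_Y$ is a conditional expectation. Thus $|q_{D_1}|\le\|D_1\|_\infty$ and $|q_{D_2}|\le B\|D_2\|_2$. So $\mathcal T$ satisfies the hypothesis of Lemma B.1 with

$$\Delta_t=\gamma|D_{2,t+1}|+\sum_a|\tau_a-\tau_a'|\,|G_{t+1,a}|,\qquad\eta=\sum_a\sqrt{v_a/p_a}.$$

By Lemma 4.1, this $\eta$ is small enough when $c$ and $\psi$ are large.

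For $\hat{\mathcal T}$, put $\bar\nu=\mu_1^2+\mu_*^2$ and $\bar\ell=\bar\nu/(\bar\nu+\lambda)$, and define

$$\Pi_a=\Phi(\Phi^TP_a\Phi)^{-1}\Phi^TP_a,\qquad\bar H_a=\bar\ell P_a+(I-\bar\ell P_a)\Pi_a.$$

The entry $(\Pi_ay)_t$ averages $y$ over the visits to $(Z_t,a)$. Hence $|(\bar H_aD_1)_t|\le\|D_1\|_\infty$, and w.h.p. $|(\bar H_aD_2)_t|\le B\|D_2\|_2+|D_{2,t}|$. So the hypothesis of Lemma B.1 holds with $\eta=\sum_a\|H_a-\bar H_a\|$. The following lemma completes the proof.

**Lemma B.2.** For $c,\psi$ large, w.h.p. $\|H_a-\bar H_a\|\le C(c^{-1/2}+\psi^{-1/2})$, where $C$ depends only on $\sigma$ and $p$.

*Proof.* Let $\Gamma=\mu_0^2ee^T+\mu_1^2\epsilon^2I$ and $K_0=\Phi\Gamma\Phi^T+\bar\nu I$. By Lemma A.2, the second moment matrix of a column $\phi$ is within $C\psi^{-1/2}$ of $K_0$.

The column is the sum of three parts: $\mu_0\mathbf 1$, the vector $\Phi(\bar\sigma(\epsilon w'_z)-\mu_0)_z$, and the conditionally centered part. We have $\|K_0^{-1/2}\mu_0\mathbf 1\|\le1$ and $\|K_0^{-1/2}\Phi\|\le1/(|\mu_1|\epsilon)$. So $K_0^{-1/2}\phi$ is $C$-sub-Gaussian. With $\hat K=XX^T$, (S2) gives w.h.p.

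$$\|K_0^{-1/2}\hat KK_0^{-1/2}-I\|\le\eta':=C(c^{-1/2}+\psi^{-1/2})\le\tfrac12.$$

Let $H_a^0$ be defined like $H_a$, with $K_0$ in place of $\hat K$. The resolvent identity gives

$$H_a-H_a^0=(I-H_a^0)(\hat K-K_0)J_a.$$

For the right factor, $\|K_0^{1/2}J_a\|^2\le2\|J_a\hat KJ_a\|\le2\|J_a\|\le4/\bar\nu$.

For the left factor, the Woodbury identity gives

$$I-H_a^0=(I-\bar\ell P_a)(I-\Phi T),\qquad T=\big(\Phi^TP_a\Phi+(\bar\nu+\lambda)\Gamma^{-1}\big)^{-1}\Phi^TP_a.$$

Since $\|\Gamma^{-1}\|=o(m)$, both $\|\Phi T-\Pi_a\|$ and $\|(I-\Phi T)\Phi\Gamma^{1/2}\|$ tend to zero. Therefore $\|H_a^0-\bar H_a\|\to0$ and $\|(I-H_a^0)K_0^{1/2}\|\le C$. It follows that $\|H_a-\bar H_a\|\le C\eta'+o(1)$. ∎

## C Proofs of the Remaining Results

**Proof of Lemma 4.1.** Drop the index $a$, except on $c_a$. The left side of (5) decreases in $\kappa$ and the right side increases. This gives existence, uniqueness and both monotonicity claims.

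Since $c_a>\ell$, we have $c_a-\mathbb Eu^2\ge\mathbb E\,u(1-u)$. Hence $\ell^2+(1-\ell)^2v\le\mathbb Eu^2+\mathbb E\,u(1-u)=\ell$.

Let $c_a>1$. The second term of $v$ is at most $1/(c_a-1)$. The first is the squared coefficient of variation of $(\mathbb E\nu+\kappa)/(\nu+\kappa)$. This variable has mean at least $1$ and is within $|\nu-\mathbb E\nu|/\mu_*^2$ of $1$, which gives the bound on $v$.

As $\lambda\to0$, we have $\kappa\le\lambda c_a/(c_a-1)\to0$ and $1-u\sim\kappa/\nu$. This gives the limit for $c_a>1$. The bounded variable $1/\nu$ tends in probability to a positive constant as $\psi\to0$ or $\psi\to\infty$, so $v^\infty\to0$.

If $c_a<1$, then $\kappa$ tends to the positive root of $\mathbb Eu=c_a$. The bracket in (6) tends to $c_a(1-c_a)$. ∎

**Proof of Theorem 5.3.** Define $\delta_t$ as in (2), with $q_Y$ in place of $V_\ell$. Unrolling $Y=\mathcal TY$ gives

$$Y_1-q_Y(Z_1)=\sum_{j\ge0}(\gamma\ell)^j\delta_{1+j}+\gamma(1-\ell)\tau\sum_{j\ge0}(\gamma\ell)^jG_{2+j}.$$

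The left side is orthogonal to $\varphi(Z_1)$, which is equation (2). Solutions of (2) correspond to fixed points of the contraction $\mathcal T_{\ell,0}$. So the solution is unique, and $q_Y=V_\ell$.

Taking second moments gives

$$\tau^2=v\,\frac{\varsigma^2+\gamma^2(1-\ell)^2\tau^2}{1-\gamma^2\ell^2}.$$

Solve for $\tau^2$ and apply Theorem 5.2 to $f(z,x)=(x-V(z))^2$. This gives (9).

In the Markov case with $V$ in the span of $\varphi$, the errors $\delta_t$ of $V$ are martingale differences. So $V$ solves (2), and $\varsigma^2=\mathbb E\delta_1^2$. ∎

**Proof of Theorem 5.4.** Let $\bar Y^k$ be the expectation of $Y^k$ given the trajectory. It has the same regression $q^k$. Jensen's inequality gives $\bar Y^{k+1}\ge\mathcal T_{\ell,0}\bar Y^k$. For a tabular signal, $\mathcal T_{\ell,0}$ preserves order. The first inequality follows by induction.

Now let $v=0$, and mark the objects built from $\ell'$ with a prime. We claim that, given $(Z_1,A_1)$, the variable $Y_1'^k$ is dominated by $Y_1^k$ in the increasing convex order.

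Suppose that this holds for $k$, so that $q'^k\le q^k$. Shrinking a variable toward its mean lowers it in the convex order. Given $(Z_1,A_1)=(z,a)$, the three variables

$$\ell'_aY_1'^k+(1-\ell'_a)q'^k(z,a),\qquad\ell_aY_1'^k+(1-\ell_a)q'^k(z,a),\qquad\ell_aY_1^k+(1-\ell_a)q^k(z,a)$$

therefore increase in the increasing convex order.

By the Markov property, the same comparison holds at time $2$, given $(Z_1,A_1,R_1,\gamma_1,Z_2,A_2)$. The next target is a convex nondecreasing function of this variable, and is nondecreasing in the other action values. This proves the claim for $k+1$, and with it the remaining inequalities.

For $\ell=v=0$, the recursion (7) for $q^k$ is value iteration. ∎

**Proof of Proposition 6.1.** As $c,\psi\to\infty$, we have $\ell_a\to\bar\ell=\bar\nu/(\bar\nu+\lambda)$ and $v_a\to0$. Put $\ell_0=\bar\ell/2$. Choose $j$ with $((2-\ell_0)/(2+\ell_0))^j<\eta/2$, and an integer $n\ge j/\eta$.

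The states are $z_0$ and the positions $1,\dots,n-1$.

- At $z_0$, action $0$ pays $1-\eta$ and ends the episode. Action $1$ pays nothing and leads to position $j$.
- At a position, both actions move by $\pm1$ with equal probability.
- Reaching $n$ pays $1$ and ends the episode. Reaching $0$ ends it with no reward.

Every episode starts at $z_0$. Clearly $Q^*(z_0,0)=1-\eta$ and $Q^*(z_0,1)\le j/n\le\eta$.

Let $Y$ be the fixed point of $\mathcal T_{\ell_0,0}$, which is a $\gamma$-contraction in the sup norm. At position $i$, both actions have the same value $q(i)$. Put

$$x(i)=\gamma\,\mathbb E\big[q(i)+\ell_0(Y_1-q(i))_+\mid Z_1=i\big],\qquad x(0)=0,\quad x(n)=1.$$

Given a step from $i$ to $i\pm1$, the mean of $Y_1$ is $x(i\pm1)$. So $q(i)=\frac12(x(i+1)+x(i-1))$, and Jensen's inequality gives

$$x(i)\ge\gamma\Big[\Big(\frac12+\frac{\ell_0}4\Big)x(i+1)+\Big(\frac12-\frac{\ell_0}4\Big)x(i-1)\Big].$$

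Therefore $q(z_0,1)=x(j)$ is at least the discounted probability that this biased walk reaches $n$ before $0$. By the gambler's ruin formula and the choice of $j$, it exceeds $1-\eta/2$ when $\gamma$ is close to $1$. Fix such a $\gamma$.

For large $c$ and $\psi$, Theorem 5.2(b) applies and $\ell_a\ge\ell_0$. Theorem 5.4 gives $q_{\ell,v}(z_0,1)\ge1-\eta/2$, while $q_{\ell,v}(z_0,0)=1-\eta$. By Lemma B.1 the fixed point of $\mathcal T_{\ell,v}$ is bounded in $L^2$, uniformly in $c$ and $\psi$. So $\tau_a\to0$ as $c,\psi\to\infty$. The claim follows from Theorem 5.2, applied to $\mathbf 1_{\{z=z_0\}}$ times a smooth step function of $x_1-x_0$. ∎

## D Intermediary Lemmas

We call a random vector $L$-sub-Gaussian if all its unit-norm linear forms have sub-Gaussian norm at most $L$.

**(S1) Concentration** (Ledoux, 2001; Pisier, 1986). A centered $L$-Lipschitz function $x$ of a standard Gaussian vector is $CL$-sub-Gaussian. For a uniform point on the unit sphere of $\mathbb R^d$, the constant is $CL/\sqrt d$. For locally Lipschitz $f$ on Gaussian space and $p\ge2$, we have $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$. The gradient of $x^TMx$ has norm at most $L\|(M+M^T)x\|$, so

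$$\|x^TMx-\mathbb E\,x^TMx\|_{L^p}\le CpL^2\|M\|_F.$$

**(S2) Sub-Gaussian matrices** (Vershynin, 2012, Theorem 5.39, its proof, and Remark 5.40). An $n\times N$ matrix with independent centered $L$-sub-Gaussian columns has norm at most $CL(\sqrt n+\sqrt N)$, with probability at least $1-2e^{-n}$. For $N\ge n$ i.i.d. $L$-sub-Gaussian columns, not necessarily centered, the empirical second moment matrix is within $C_L\sqrt{n/N}$ of its mean with the same probability.

**(S3) Sample covariance** (Silverstein, 1995). Let $\hat K$ be the empirical second moment matrix of $N$ independent $\mathcal N(0,K)$ vectors in $\mathbb R^n$. Suppose that $N/n\to c_a$ and that the spectral law of $K$ tends to that of $\nu_a$. Then $\frac\lambda n\operatorname{Tr}(\hat K+\lambda I)^{-1}\to1-\ell_a$, with $\ell_a$ given by (5)–(6). We use this with $K$ equal to block $a$ of $\mu_*^2I+\mu_1^2\Xi\Xi^T/d$.

The last lemma is the conditioning argument for Haar matrices, in a form that allows singular Gram matrices.

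**Lemma D.1.** Let the $O_b$ be as in Section A.4, independent and Haar distributed given a $\sigma$-field $\mathcal F_0$. A fixed number of vectors, called *queries*, are submitted one after another, each to some $O_b$ or $O_b^T$. Their images are the *answers*. Each query is determined by $\mathcal F_0$ and by the Gaussian vectors constructed for earlier queries. For the inner product $x^Tx'/m_b$, suppose that in probability:

1. the queries to each operator have a deterministic limiting Gram matrix;
2. each query to $O_b$ is asymptotically orthogonal to the earlier answers of $O_b^T$, and conversely.

Then one can attach to each query a standard Gaussian vector in the range of $P_b$, whose coordinates are independent of $\mathcal F_0$ and of the earlier Gaussian vectors, with the following property. Up to $o_P(\sqrt m)$, the answers of each operator are deterministic linear combinations of its Gaussian vectors, with coordinate covariance equal to the limiting Gram matrix.

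*Proof.* By symmetry, consider a query $x$ to $O_b$. Subtract its limiting least-squares fit on the earlier queries to $O_b$, using deterministic coefficients. Let $x'$ be the residual, and let $s^2=\lim\|x'\|^2/m_b$.

If $s=0$, then $O_bx'\simeq0$. We reveal nothing about $O_b$, and attach an independent Gaussian vector.

Suppose that $s>0$. What has been revealed about $O_b$ is a constraint $O_bU=U'$. The columns of $U$ are the earlier nondegenerate residuals submitted to $O_b$, together with the images of those submitted to $O_b^T$. By both hypotheses and the orthogonality of $O_b$, these columns and $x'$ are asymptotically orthogonal, with positive limiting norms. So the projection $x''$ of $x'$ on the orthogonal complement of the range of $U$ satisfies $x''\simeq x'$.

Given the past, the $O_b$ are independent and Haar distributed subject to their constraints. Hence $O_bx''=\|x''\|\zeta$, where $\zeta$ is uniform on the unit sphere of a known subspace of bounded codimension in the range of $P_b$.

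Multiply $\zeta$ by an independent chi variable, and add an independent standard Gaussian vector of the complementary subspace. The result $g$ is standard Gaussian given the past, and $O_bx'\simeq sg$. Revealing $g$ reveals only $O_bx'$ and independent auxiliary variables, so the description of the conditional law persists.

Adding back the least-squares fit gives the Cholesky factorization of the limiting Gram matrix. ∎
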